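# Follow the Interpolant: A Short Proof of Tight Gradient-Only Complexity in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2026) determined the deterministic gradient-only complexity of finding an $\epsilon$-stationary point in fixed dimension. With initial gap $\Delta$ and Lipschitz constants $L_1,\dots,L_p$ for the first $p$ derivatives, it is of order $\Delta\min_q L_q^{1/q}\epsilon^{-(q+1)/q}$. We give a short proof of this theorem for all dimensions, orders and parameter values. For the upper bound, we interpolate the gradient and follow the interpolant downhill at unit speed. No derivative tensor is reconstructed and no subproblem is minimized. The lower bound uses a descending line plus a staircase with some steps missing. We also shorten the reduction behind the companion PLS-completeness theorem.

## 1 Introduction

A point $x\in\mathbb R^d$ is *$\epsilon$-stationary* for $f$ if $\|\nabla f(x)\|\le\epsilon$. When the gradient is Lipschitz and is the only information available, deterministic algorithms need $\Theta(\epsilon^{-2})$ queries to find such a point, already on the line (Chewi et al., 2023). The main theorem of Anonymous (2026) shows that, in fixed dimension, Lipschitz derivatives through order $p$ lower the exponent to exactly $(p+1)/p$. It also identifies the joint dependence on all the Lipschitz constants.

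**Where does the known proof spend its effort?** Most of it goes into the upper bound. Gradient samples are converted into symmetric derivative tensors, and these define a regularized scalar model, which is minimized globally. One then shows that a short step ends at a stationary point, and that a long step decreases $f$ despite the tensor errors. A step threshold, the tensor accuracies and a difference radius must be tuned in turn.

**Why can the scalar model be dropped?** Any vector field $g$ within $\epsilon/3$ of $\nabla f$ supplies both a stopping test and a descent direction. Where $\|g\|\le2\epsilon/3$, the point is $\epsilon$-stationary. Elsewhere, moving against $g$ lowers $f$ by at least $\epsilon/3$ per unit length. The field need not be the gradient of anything, so ordinary Lagrange interpolation provides it. The query count then comes down to one question:

*How far can we travel before the interpolant must be renewed?*

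### 1.1 Our Contributions

1. **An upper bound from two estimates.** Proposition 3.3 uses one interpolation estimate and one application of the chain rule. It has a single radius to choose and treats all orders and dimensions alike.
2. **A closed-form hard instance.** Proposition 3.4 keeps the known constant-reply adversary and realizes its replies by one formula, with no convolution or covering lemma. The saving here is smaller than for the upper bound.
3. **A black-box smoothing reduction.** For the companion result, Theorem 4.2, we pass from first-order smoothness to order $p$ by blending tangent planes. No integration over the cells of a particular hard function is needed.

Both theorems are stated in Anonymous (2026); our contribution is the proofs. The proof of the main theorem uses only calculus, the Lagrange formula, and existence and uniqueness for smooth ordinary differential equations. Table 1 compares the upper-bound arguments.

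| Proof | Dimension | Built from the queries | Source of progress |
|---|---|---|---|
| Anonymous (2026) | any | Symmetric tensors and a regularized Taylor model | Global minimization, a step-length bound, absorption of tensor errors |
| Zhou, Sugiyama & Suzuki (2026), Thm. 5.2 | any | A model on the boundary of a region | A descent-or-trapping alternative, with localization in the trapped region |
| Zhou & Suzuki (2026), Thm. 5.1 | $d=1$ | A piecewise polynomial approximation of $f'$ | A level crossing on an interval |
| **Proposition 3.3** | any | A Lagrange interpolant of $\nabla f$ | The chain rule |

Table 1: Deterministic gradient-only upper bounds with exponent $(p+1)/p$.

### 1.2 Related work

**Regularization, trapping and interpolation.** The exponent $(p+1)/p$ comes from high-order regularization (Nesterov & Polyak, 2006; Birgin et al., 2017), which also has versions without function values (Gratton et al., 2025). Zhou, Sugiyama & Suzuki (2026) reach it by a trapping-or-descent method. Their result covers Hölder smoothness and box constraints and has much better dependence on $d$, none of which we pursue.

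The closest argument to ours is that of Zhou & Suzuki (2026), who prove the matching bounds on the line by approximating $f'$ on an interval fixed in advance. We replace that interval by a curve discovered as the algorithm runs.

Our ingredients are familiar. The bound on the length of a gradient flow that avoids stationary points underlies trapping (Bubeck & Mikulincer, 2020; Hollender & Zampetakis, 2025, Section 4.1). The interpolation estimate is classical (Ciarlet & Raviart, 1972; Conn et al., 2009). Adil et al. (2025) renew a Hessian estimate after a fixed displacement. Jadbabaie et al. (2020) run gradient descent with gradients interpolated in the data variable.

**Resisting oracles and hardness.** For $p=1$, Chewi et al. (2023) answer with a constant slope and let the function rise between queries. For general $p$, Anonymous (2026) and Zhou & Suzuki (2026) both mollify the indicator of a neighborhood of the queries. We return to the rises of Chewi et al. and put them in the unvisited cells of a fixed grid, as in the quadrature lower bounds of Bakhvalov (1959). A line with one polynomial step per period appears in the randomized lower bound of Zhou & Suzuki (2026).

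PLS-completeness is due to Hollender & Zampetakis (2025) for $p=1$ and to Kontogiannis et al. (2024) for $p=2$. Blending Taylor polynomials by a partition of unity goes back to Whitney (1934).

## 2 Preliminaries

We use the Euclidean norm for vectors and the induced operator norm for derivative tensors.

**Definition 2.1 (Function class and complexity).** The class $\mathcal F_{1:p}(\Delta,L_1,\dots,L_p)$ contains those $f\in C^p(\mathbb R^d)$ for which $f(0)-\inf f\le\Delta$ and $D^qf$ is $L_q$-Lipschitz for each $1\le q\le p$. An algorithm knows all parameters and queries $\nabla f$ at adaptively chosen points. Exact computation between queries is free, and any point may be output. We write $T^\nabla_{d,p}$ for the least worst-case number of queries with which a deterministic algorithm finds an $\epsilon$-stationary point of every $f$ in the class.

As in Anonymous (2026), put

$$\rho=\max_{1\le q\le p}(\epsilon/L_q)^{1/q},\qquad R_\epsilon=\frac{\Delta}{\epsilon\rho}=\Delta\min_{1\le q\le p}L_q^{1/q}\epsilon^{-(q+1)/q}.$$

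Thus

$$L_q\rho^q\ge\epsilon\quad\text{for all }1\le q\le p,\quad\text{with equality for some }q. \tag{1}$$

The upper bound uses the equality, and the lower bound uses the inequalities.

We also fix a smooth step. Let $\sigma=0$ on $(-\infty,0]$, let $\sigma=1$ on $[1,\infty)$, and let

$$\sigma(t)=\frac{\int_0^t u^{p+1}(1-u)^{p+1}\,du}{\int_0^1 u^{p+1}(1-u)^{p+1}\,du}\qquad(0\le t\le1).$$

Then $\sigma$ is nondecreasing and $C^{p+1}$. Its derivatives of orders $1,\dots,p+1$ vanish outside $(0,1)$ and are bounded in absolute value by a constant $\mu_p\ge1$.

## 3 The tight oracle bound in fixed dimension

The following is Theorem 3.1 of Anonymous (2026).

**Theorem 3.1 (Gradient-only complexity).** *For all integers $d,p\ge1$ there are constants $a_p>0$ and $b_p\ge0$, independent of $d$, and a constant $A_{d,p}>0$, such that*

$$a_pR_\epsilon-b_p\le T^\nabla_{d,p}\le A_{d,p}(1+R_\epsilon)$$

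*for all positive $\epsilon,\Delta,L_1,\dots,L_p$. Hence $T^\nabla_{d,p}=\Theta_{d,p}(R_\epsilon)$ whenever $R_\epsilon\ge\kappa_p$, where $\kappa_p$ depends only on $p$. If $\epsilon\downarrow0$ with the other parameters fixed, then $T^\nabla_{d,p}=\Theta_{d,p}(\Delta L_p^{1/p}\epsilon^{-(p+1)/p})$.*

*Remark 3.2 (Internal computation).* Our algorithm follows the flow of an explicitly known vector field, which costs no queries. Appendix A shows that finitely many normalized gradient steps can replace the flow.

### 3.1 Upper bound: following an interpolated gradient

Fix $q$ with $L_q\rho^q=\epsilon$. Let $Z=\{0,\dots,q-1\}^d$, with Lagrange basis

$$\ell_z(u)=\prod_{i=1}^d\ \prod_{\substack{0\le j<q\\ j\ne z_i}}\frac{u_i-j}{z_i-j}\qquad(z\in Z).$$

By the univariate Lagrange formula in each coordinate, every polynomial $Q$ of degree less than $q$ satisfies $Q=\sum_zQ(z)\ell_z$. Set

$$K=K_{d,q}=1+\max_{\|u\|\le1}\sum_{z\in Z}|\ell_z(u)|\,\|z\|^q,\qquad r=\frac{\rho}{3K}.$$

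**Proposition 3.3 (Upper bound).** *For every $f\in\mathcal F_{1:p}$, Algorithm 1 returns an $\epsilon$-stationary point after at most $q^d(1+9KR_\epsilon)$ queries.*

> **Algorithm 1** Interpolated gradient flow
>
> Start at $c=0$ and repeat the following round.
>
> 1. Query $\nabla f$ on $c+rZ$, and define $g(c+ru)=\sum_{z\in Z}\ell_z(u)\nabla f(c+rz)$.
> 2. From $x(0)=c$, follow $\dot x=-g(x)/\|g(x)\|$ for $0\le t\le r$. As soon as $\|g(x(t))\|\le2\epsilon/3$, possibly at $t=0$, return $x(t)$.
> 3. Set $c\leftarrow x(r)$.

*Proof.* **The field is accurate.** Let $P$ be the Taylor polynomial of $\nabla f$ at $c$ of degree $q-1$, and let $E=\nabla f-P$. Taylor's theorem gives $\|E(c+s)\|\le L_q\|s\|^q$ for all $s$. Interpolation reproduces $P$, so for $x=c+ru$ with $\|u\|\le1$,

$$\|g(x)-\nabla f(x)\|=\Big\|\sum_{z\in Z}\ell_z(u)E(c+rz)-E(c+ru)\Big\|\le KL_qr^q=\frac{K\epsilon}{(3K)^q}\le\frac\epsilon3. \tag{2}$$

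**The flow descends.** The path has unit speed. While it runs, it therefore stays in the compact set where $\|x-c\|\le r$ and $\|g(x)\|\ge2\epsilon/3$. The field $-g/\|g\|$ is smooth near this set, so the path exists and is unique until the round ends. By (2), a returned point has $\|\nabla f\|\le\epsilon$, and along the path

$$\frac{d}{dt}f(x(t))=-\frac{\langle\nabla f,g\rangle}{\|g\|}\le-\|g\|+\|g-\nabla f\|\le-\frac\epsilon3. \tag{3}$$

Each round that does not return thus lowers $f$ by at least $\epsilon r/3$. There are at most $3\Delta/(\epsilon r)=9KR_\epsilon$ such rounds, followed by one that returns. Each round makes $q^d$ queries. ∎

### 3.2 Lower bound: a staircase with missing steps

The adversary pretends that $f$ is a descending linear function. It keeps the gap small by stepping back up in each cell that the algorithm does not visit.

**Proposition 3.4 (Lower bound).** *In every dimension, $T^\nabla_{d,p}\ge R_\epsilon/(4\mu_p)-2$.*

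*Proof.* **The instance.** Put $w=2\mu_p\rho$. For a finite set $J\subset\mathbb Z$, define

$$\varphi_J(t)=-t+\sum_{k\in\mathbb Z_{\ge0}\setminus J}\sigma(t-k),\qquad f_J(x)=2\epsilon w\,\varphi_J(x_1/w).$$

The sum is locally finite. At any $t$, only the term with $k=\lfloor t\rfloor$ can have a nonzero derivative of any order from $1$ to $p+1$. Hence

$$\nabla f_J(x)=-2\epsilon e_1\qquad\text{whenever }\lfloor x_1/w\rfloor\in J, \tag{4}$$

and, by (1),

$$\|D^{q+1}f_J\|\le2\epsilon\mu_pw^{-q}\le\epsilon\rho^{-q}\le L_q\qquad(1\le q\le p).$$

So $f_J$ meets every Lipschitz condition. The steps with $0\le k<\lfloor t\rfloor$ equal one at $t$, the others are nonnegative, and at most $|J|$ are missing. Therefore $\varphi_J(t)\ge-t+\lfloor t\rfloor-|J|\ge-1-|J|$. Since $\varphi_J(0)=0$,

$$f_J(0)-\inf f_J\le2\epsilon w(|J|+1). \tag{5}$$

**The adversary.** Suppose a deterministic algorithm succeeds on the class within $N$ queries. Answer its queries by $-2\epsilon e_1$, giving at most $N$ answers. Let $J$ collect the integers $\lfloor x_1/w\rfloor$ for the answered queries $x$ and for the output, if there is one. Then $|J|\le N+1$.

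By (4), these answers are correct for $f_J$. On $f_J$, the algorithm therefore either gives no output within $N$ queries or outputs a point with gradient norm $2\epsilon$. So $f_J$ lies outside the class, and only the gap condition can fail. By (5),

$$\Delta<2\epsilon w(N+2)=4\mu_p\epsilon\rho(N+2),$$

that is, $N>R_\epsilon/(4\mu_p)-2$. ∎

*Proof of Theorem 3.1.* The two propositions give the bounds with

$$a_p=\frac1{4\mu_p},\qquad b_p=2,\qquad A_{d,p}=\max_{1\le q\le p}9q^dK_{d,q}.$$

For $R_\epsilon\ge\kappa_p:=16\mu_p$, they yield $R_\epsilon/(8\mu_p)\le T^\nabla_{d,p}\le2A_{d,p}R_\epsilon$. Finally, $\epsilon^{1/q}=o(\epsilon^{1/p})$ as $\epsilon\downarrow0$ for each $q<p$. With the other parameters fixed, we thus eventually have $R_\epsilon=\Delta L_p^{1/p}\epsilon^{-(p+1)/p}$, which tends to infinity. ∎

## 4 White-box hardness by blending tangent planes

The companion theorem concerns objectives given by programs, and is independent of Section 3.

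An input of **Stationary** consists of positive rationals $\epsilon,B,L$ and clocked polynomial-time evaluators for a function $F$ and its gradient. Following Anonymous (2026), evaluators return exact rational answers at rational points. The input is *valid* if the evaluators are correct, $|F|\le B$, and both $F$ and $\nabla F$ are $L$-Lipschitz. A solution is a rational $\epsilon$-stationary point or one of the certificates of invalidity in Hollender & Zampetakis (2025, Definition 2.3).

**Definition 4.1 (Anonymous, 2026).** An input of $\mathsf{B\text{-}Stationary}_{d,p}$ consists of such evaluators and positive rationals $\epsilon,M_0,\dots,M_p,\Lambda_p$. Its solutions are those of the Stationary input with $B=M_0$ and $L=\max\{M_1,M_2\}$, where $M_2$ means $\Lambda_1$ if $p=1$. The *higher-smoothness promise* says that the evaluators correctly describe a $C^p$ function $F$, that $\|D^jF\|\le M_j$ for $0\le j\le p$, and that $D^pF$ is $\Lambda_p$-Lipschitz.

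**Theorem 4.2 (Anonymous, 2026).** *For fixed $p\ge1$ and $d\ge2$, $\mathsf{B\text{-}Stationary}_{d,p}$ is PLS-complete. It remains PLS-hard under the higher-smoothness promise.*

Like the original proof, ours starts from the published first-order case.

**Base theorem** (Hollender & Zampetakis, 2025, Theorem 3.1 and Appendix C). *Fix $d\ge2$. Stationary belongs to PLS. Instances of the PLS-complete problem Iter can be mapped in polynomial time to valid inputs of Stationary, so that any rational $\epsilon$-stationary point can be decoded in polynomial time into a solution of the Iter instance.*

Their hard functions are piecewise polynomial with rational coefficients, so the evaluators are exact.

*Proof sketch of Theorem 4.2.* Take the tangent planes of $F$ on a grid of mesh $h$, and blend them with a partition of unity built from $\sigma$. The result is $C^{p+1}$, and its gradient is within $O_{d,p}(Lh)$ of $\nabla F$. Evaluating it requires $F$ and $\nabla F$ at only $2^d$ points. Appendix B gives the complete proof.

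## 5 Conclusion

The quantity $R_\epsilon$ is a ratio of two lengths. A path that descends at a rate of order $\epsilon$ has length $O(\Delta/\epsilon)$, and a constant number of queries determines the gradient well enough over a distance of order $\rho$. The staircase shows that each query can be made to account for only $O(\epsilon\rho)$ of the gap, so no deterministic algorithm does better by more than a constant factor.

# Appendix

## A A finite-step implementation

Put $m=\lceil3L_1r/\epsilon\rceil$ and $\eta=r/m\le\epsilon/(3L_1)$. In each round of Algorithm 1, replace the flow by $m$ steps

$$x^+=x-\eta\,g(x)/\|g(x)\|,$$

applying the stopping test before each step. The iterates stay within distance $r$ of $c$, so (2) applies. The directional estimate in (3) and the $L_1$-Lipschitz gradient give

$$f(x^+)\le f(x)-\frac{\eta\epsilon}3+\frac{L_1\eta^2}2\le f(x)-\frac{\eta\epsilon}6.$$

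A full round therefore lowers $f$ by at least $\epsilon r/6$, and at most $q^d(1+18KR_\epsilon)$ queries are made.

## B Proof of the hardness theorem

*Proof of Theorem 4.2.* Every input has, by definition, the same solutions as its associated Stationary input. Membership in PLS thus follows from the base theorem. For hardness, let $(F,\epsilon,B,L)$ be a valid input produced by that theorem.

**Construction.** Put

$$\beta(u)=\prod_{i=1}^d\big(\sigma(u_i+1)-\sigma(u_i)\big).$$

This function is $C^{p+1}$ and piecewise polynomial with rational coefficients. It vanishes, with its derivatives, outside $(-1,1)^d$. Telescoping in each coordinate gives $\sum_{k\in\mathbb Z^d}\beta(u-k)=1$. Fix an integer $C=C_{d,p}$ bounding $\|D^j\beta\|$ for $0\le j\le p+1$, and define

$$h=\min\Big\{1,\frac{\epsilon}{2^{d+2}CdL}\Big\},\qquad\beta_k(x)=\beta(x/h-k),$$

$$F_k(x)=F(hk)+\langle\nabla F(hk),x-hk\rangle,\qquad G=\sum_{k\in\mathbb Z^d}\beta_kF_k.$$

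At a given $x$, only the $2^d$ indices with $k_i\in\{\lfloor x_i/h\rfloor,\lfloor x_i/h\rfloor+1\}$ can contribute to $G$ or its derivatives. Each of them has $\|x-hk\|\le\sqrt d\,h$.

**The gradient is preserved.** For these indices, Lipschitz continuity of $\nabla F$ gives $|F_k-F|\le dLh^2$ and $\|\nabla F_k-\nabla F\|\le dLh$ at $x$. Differentiating $G-F=\sum_k\beta_k(F_k-F)$ yields

$$\|\nabla G-\nabla F\|\le2^d\big(Ch^{-1}\cdot dLh^2+C\cdot dLh\big)\le\epsilon/2. \tag{6}$$

**The derivatives are bounded.** Each contributing $F_k$ is affine, with $|F_k(x)|\le B+dL$ and $\|\nabla F_k\|\le L$. For $0\le j\le p+1$, the Leibniz rule gives

$$\|D^jG\|\le2^dC\big(h^{-j}(B+dL)+jh^{1-j}L\big)\le H,$$

where $H=2^dC\,h^{-(p+1)}\big(B+(d+p+1)L\big)$. The case $j=p+1$ shows that $D^pG$ is $H$-Lipschitz.

**The reduction is polynomial.** The rationals $h$ and $H$ have polynomial bit length. At a rational $x$, computing $G(x)$ and $\nabla G(x)$ exactly takes $2^d$ calls to each given evaluator, at grid points of polynomial bit length. It also takes $O_{d,p}(1)$ rational operations, comparisons and floors. Clocked evaluators for $G$ can therefore be written down in polynomial time.

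Output these evaluators with accuracy $\epsilon/2$ and $M_0=\dots=M_p=\Lambda_p=H$. This input satisfies the promise, so it has no certificate of invalidity. Every solution is thus a rational point with $\|\nabla G\|\le\epsilon/2$. By (6) it is $\epsilon$-stationary for $F$, and the base theorem decodes it into a solution of the Iter instance. ∎
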